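# Scalable Average Consensus with Unequal Compression: A Root-Mean-Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds average consensus takes when each of $n$ agents has its own contractive compressor. An agent with relative compression error $\omega_i$ is assigned the slowness $\tau_i=1/(1-\omega_i)$. Existing guarantees charge the whole network for its slowest member. We give a gossip algorithm with locally computed weights that needs $O(n\,\tau_{\rm rms}\log(1/\epsilon))$ rounds on every connected graph, where $\tau_{\rm rms}$ is the root mean square of the slownesses. At constant accuracy, this order is optimal among linear protocols with local coefficients, unless one agent is much slower than all the others. On graphs of bounded degree the arithmetic mean replaces the root mean square, and the algorithm is optimal among all protocols. More generally, we find the worst-case time of linear local protocols, up to a constant factor, for every list of slownesses and every degree bound $\Delta\ge4$.

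## I. Introduction

We study $n$ agents on a network, where agent $i$ holds a vector $x_i^0\in\mathbb R^d$. By exchanging compressed messages with its neighbors, every agent must approximate
$$\bar x=\frac1n\sum_{i=1}^n x_i^0 .$$
Most decentralized methods for optimization and inference use this task as their communication step.

Plain gossip [2] can take order $n^2$ rounds. Olshevsky [3] showed that Metropolis weights with momentum need only $O(n)$ rounds on every connected graph, although no agent knows the graph beyond its own neighborhood. Separately, Koloskova, Stich and Jaggi [4] obtained exact consensus under any contractive compression, but without acceleration.

Toghani and Uribe [1] asked for both properties at once. Their Scalable Compressed Gossip runs in linear time provided that the relative compression error is $O(n^{-2})$. Yang et al. [5] recently removed this restriction by compressing each message repeatedly, at the cost of a logarithmic factor.

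These results use one compression parameter for the whole network, so they must be applied with the worst one. In a large network, however, a few agents may have very poor links. Must everyone else slow down to their pace? Even, Hendrikx and Massoulié [6] studied the analogous question for delays and obtained unaccelerated rates that depend on local delays. Tyurin [8] handles unequal bandwidths by packing trees, which uses the global topology. The lower bounds we know of restrict the agents' memory [9] or rely on information having to cross a long path [10], [11].

We answer the question for the class of linear protocols with locally determined coefficients. Our contributions are the following.

- We give an algorithm that sends one compressed message per agent per round and accepts arbitrary, unequal compressors. Its time is $n$ times a *mean* of the slownesses. This improves on the earlier guarantees by a factor of up to $\sqrt n$ on general graphs, and up to $n$ on graphs of bounded degree.
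- We prove a matching lower bound. It allows unlimited memory and time-varying coefficients, and it can exceed the time needed to cross the network by a factor of order $\sqrt n$.
- We identify the correct mean. As the degree bound grows, it moves from the arithmetic mean to the root mean square.

The lower bound uses the polynomial method of query complexity [14], [15]. A similar square-sum law is known for quantum search with variable query times [12] and appears in bounds for quantum walks [13]. We use no quantum results.

Section II gives the model, the algorithm and the theorems. Section III proves the upper bounds and Section IV the lower bounds. Section V concludes.

**⋄ Notation:** Let $[n]=\{1,\dots,n\}$. A capital letter such as $X$ denotes the $n\times d$ matrix with rows $x_i$, and $\bar X$ has all rows equal to $\bar x$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a signed measure $\psi$ on a finite set, $\psi(f)=\sum_z\psi(z)f(z)$ and $\|\psi\|_1=\sum_z|\psi(z)|$.

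## II. Problem Setup, Algorithm, & Results

**⋄ Communication Network:** The graph $\mathcal G=([n],\mathcal E)$ is fixed, undirected and connected, with $n\ge2$ and all degrees at most $\Delta$. Taking $\Delta=n$ allows every connected graph. The neighbors of $i$ form the set $\mathcal N_i$, and $\mathcal N_i'=\mathcal N_i\cup\{i\}$.

**⋄ Compression Operators:** Agent $i$ has a possibly biased operator $Q_i$, which uses fresh randomness at each call and satisfies
$$\mathbb E\|Q_i(u)-u\|^2\le\omega_i^2\|u\|^2\quad\text{for all }u\in\mathbb R^d,\qquad \omega_i\in[0,1).\tag{1}$$
Its *slowness* is $\tau_i=1/(1-\omega_i)$. We number the agents so that $\tau_1\ge\dots\ge\tau_n$ and call $\tau=(\tau_1,\dots,\tau_n)$ the *profile*.

**Example 1.** The operators $\mathrm{top}_k$ and $\mathrm{rand}_k$ have $\omega^2=1-k/d$, so their slowness lies between $d/k$ and $2d/k$. The *erasure* operator returns $u$ with probability $p_i=1-\omega_i^2$, which we call a *success*, and returns $0$ otherwise. It satisfies (1), and $p_i\le2/\tau_i$.

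Our results are stated in terms of the mean
$$\mathcal M_\Delta(\tau)=\max\Big\{\frac1n\sum_i a_i\tau_i\ :\ 0\le a_i\le\sqrt\Delta,\ \ \sum_i a_i^2\le n\Big\}.\tag{2}$$
Let $\tau_{\rm av}=\frac1n\sum_i\tau_i$ and $\tau_{\rm rms}=(\frac1n\sum_i\tau_i^2)^{1/2}$. The choice $a_i=1$ and the Cauchy–Schwarz inequality give
$$\tau_{\rm av}\le\mathcal M_\Delta(\tau)\le\min\{\sqrt\Delta\,\tau_{\rm av},\ \tau_{\rm rms}\},\qquad \mathcal M_n(\tau)=\tau_{\rm rms}.$$

**⋄ Protocols:** In each round $t=0,\dots,T-1$, agent $i$ chooses a vector $u_i(t)$, and the message $q_i(t)=Q_i(u_i(t))$ becomes known to all of $\mathcal N_i'$. After $T$ rounds each agent outputs an estimate. A protocol has *accuracy* $\epsilon$ if
$$\mathbb E\|X^{\rm out}-\bar X\|_F^2\le\epsilon^2\|X^0\|_F^2$$
for all inputs, all graphs as above, and all operators satisfying (1).

A protocol is *linear and $r$-local* if it has two properties.

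- Each $u_i(t)$, and the output of $i$, is a linear combination of $x_i^0$ and the messages that $i$ has seen so far.
- The scalar coefficients depend only on $i$, the round, $n$, $\Delta$, the profile, and the labeled subgraph induced on the ball of radius $r$ around $i$.

With Metropolis weights and parameters tuned from $n$ and the profile, the gossip methods of [1]–[5] are all linear and $2$-local. Let $T^\star_r(\tau,\Delta)$ be the least number of rounds in which a linear $r$-local protocol achieves accuracy $1/8$.

**⋄ Algorithm:** Fix any $\theta\ge\mathcal M_\Delta(\tau)$. Agent $i$ receives a *horizon* $h_i$ and a *mass* $m_i$:
$$h_i=\max\{\tau_i,\theta\},\qquad b_i=\min\{h_i,\theta\sqrt\Delta\},\qquad m_i=h_ib_i.\tag{3}$$
With $s_i=\sum_{j\in\mathcal N_i}\max\{h_i,h_j\}$, each edge receives two weights:
$$w_{ij}=\min\Big\{\frac{b_i}{s_i},\frac{b_j}{s_j}\Big\},\qquad g_{ij}=w_{ij}\max\{h_i,h_j\}.\tag{4}$$
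For equal slownesses, $w_{ij}=1/\max\{|\mathcal N_i|,|\mathcal N_j|\}$ is the Metropolis rule. Finally, put $\bar m=\frac1n\sum_im_i$ and $\eta=1/(400\,n\theta)$.

> **Algorithm 1: Look-ahead Compressed Gossip (LCG)**
>
> Initialize $x_i(0)=(\bar m/m_i)\,x_i^0$, $v_i(0)=0$ and $\hat y_i(-1)=0$. For $t=0,1,\dots$, every agent $i$ does the following.
>
> 1. Set $y_i(t)=x_i(t)+8h_iv_i(t)$.
> 2. Broadcast $q_i(t)=Q_i\big(y_i(t)-\hat y_i(t-1)\big)$.
> 3. Set $\hat y_j(t)=\hat y_j(t-1)+q_j(t)$ for all $j\in\mathcal N_i'$.
> 4. Set $x_i(t+1)=x_i(t)+v_i(t)+\frac1{200m_i}\sum_{j\in\mathcal N_i}g_{ij}\big(\hat y_j(t)-\hat y_i(t)\big)$.
> 5. Set $v_i(t+1)=(1-2\eta)v_i(t)+\frac1{1600m_i}\sum_{j\in\mathcal N_i}w_{ij}\big(\hat y_j(t)-\hat y_i(t)\big)$.

Lines 2 and 3 are the difference compression of [4]. The public copy $\hat y_i$ lags by about $\tau_i$ rounds, so line 1 has the agent announce a prediction of its future state. Offsetting a lag by extrapolation is classical in control; see [7] for momentum methods under delay. Slow agents are made heavy, so their states change slowly enough to be tracked. The weights $g_{ij}$ damp fast oscillations near them.

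LCG is linear and $2$-local. Upper bounds on $n$, $\Delta$ and $\mathcal M_\Delta(\tau)$ suffice for tuning. If $\bar m$ is unknown, the agents can start from $(x_i^0,1)/m_i\in\mathbb R^{d+1}$ and divide their final state by its last coordinate, as in push-sum [18].

**⋄ Comparison:** Table I lists worst-case guarantees over connected graphs, omitting the factor $\log(1/\epsilon)$. Recall that $\tau_1$ is the largest slowness.

*Table I. Rounds needed for average consensus.*

| Algorithm | Rounds | Compression allowed |
|---|---|---|
| Gossip [2] | $O(n^2)$ | none |
| Momentum gossip [3] | $O(n)$ | none |
| Choco-Gossip [4] | $O(n^4\tau_1)$ | any |
| Scalable Compressed Gossip [1] | $O(n)$ | all $\omega_i=O(n^{-2})$ |
| Ascent-gossip [5] | $O(n\tau_1\log n)$ | any |
| **LCG, all graphs** | $O(n\,\tau_{\rm rms})$ | any |
| **LCG, bounded degree** | $O(n\,\tau_{\rm av})$ | any |

**⋄ Main Results:** We state the guarantee for LCG first, then the lower bounds, and then the resulting characterization.

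**Theorem 1 (LCG convergence).** *For every connected graph with degrees at most $\Delta$, all operators satisfying (1), and every $\theta\ge\mathcal M_\Delta(\tau)$,*
$$\mathbb E\|X(t)-\bar X\|_F^2\le20\Big(1-\frac1{400\,n\theta}\Big)^t\|X^0\|_F^2 .$$

Let $\tau'=(\tau_2,\tau_2,\tau_3,\dots,\tau_n)$ be the profile with its largest entry lowered to the second largest. Below, $c_r$ denotes a positive constant that depends only on $r$ and may change between occurrences.

**Theorem 2 (Lower bounds).** *Let $r\ge2$, $n\ge32(r+2)$ and $\Delta\ge4$. For every profile:*

*(a) any protocol with accuracy $1/8$, linear or not, needs more than $n\tau_{\rm av}/24$ rounds;*

*(b) any linear $r$-local protocol with accuracy $1/8$ needs at least $c_r\,n\,\mathcal M_\Delta(\tau')$ rounds.*

**Theorem 3 (The law).** *Under the assumptions of Theorem 2, there is an absolute constant $C$ such that*
$$c_r\big(\tau_1+n\mathcal M_\Delta(\tau')\big)\ \le\ T_r^\star(\tau,\Delta)\ \le\ C\big(\tau_1+n\mathcal M_\Delta(\tau')\big).$$
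*In particular, over all connected graphs and for fixed $r$,*
$$T_r^\star(\tau,n)=\Theta\Big(\tau_1+\Big(n\sum_{i\ge2}\tau_i^2\Big)^{1/2}\Big).$$

The slowest agent is treated separately because one designated agent can act as a server. Whenever $\tau_1=O(\tau_2)$, the answer is $\Theta(n\mathcal M_\Delta(\tau))$ and LCG itself is optimal.

For example, suppose $k\ge2$ agents have slowness $\sigma$ and the others communicate exactly. Then
$$T^\star_r=\Theta\big(n+\sigma\min\{k\sqrt\Delta,\sqrt{kn}\}\big).$$
Thus two agents can compress by a factor of order $n$ without losing linear time on graphs of bounded degree. On general graphs the corresponding factor is exactly of order $\sqrt n$.

## III. Convergence Analysis

We begin with two lemmas. The first shows that a condition checked separately at each agent gives an accelerated rate. The second estimates this rate for the weights (3)–(4).

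Put $\langle X,Y\rangle_m=\sum_im_i\langle x_i,y_i\rangle$, with norm $\|\cdot\|_m$. We treat two modes of Algorithm 1, each with an arbitrary $X(0)$.

- In the *free* mode all agents follow the algorithm. We set $c=\sum_im_ix_i(0)/\sum_im_i$ and $\mathcal S=\{U:\sum_im_iu_i=0\}$.
- In the *pinned* mode agent 1 sends nothing. At all times $x_1=y_1=\hat y_1=c$ and $v_1=0$, where $c$ is a vector known to its neighbors. We set $\mathcal S=\{U:u_1=0\}$.

The pinned mode is needed only for Theorem 3.

**Lemma 1.** *Let $h_i\ge1$ for all $i$, with $h_i\ge\tau_i$ for every unpinned agent. Let $w_{ij}=w_{ji}>0$ on edges and $g_{ij}=w_{ij}\max\{h_i,h_j\}$. Suppose that*
$$h_i\sum_{j\in\mathcal N_i}g_{ij}\le m_i\quad\text{for all }i,\tag{5}$$
*and that $\lambda\|U\|_m^2\le\sum_{\{i,j\}\in\mathcal E}w_{ij}\|u_i-u_j\|^2$ on $\mathcal S$. If $0<\eta\le\min\{\sqrt\lambda/60,\ 1/(200\max_ih_i)\}$, then*
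$$\mathbb E\|X(t)-\mathbf 1c^\top\|_m^2\le(1-\eta)^t\big(2\|X(0)-\mathbf 1c^\top\|_m^2+3\|X(0)\|_m^2\big).$$

*Proof.* Let $\alpha=1/200$ and define
$$(\mathsf GU)_i=\frac\alpha{m_i}\sum_{j\in\mathcal N_i}g_{ij}(u_i-u_j),\qquad(\mathsf WU)_i=\frac\alpha{8m_i}\sum_{j\in\mathcal N_i}w_{ij}(u_i-u_j).$$
In the pinned mode, set the first row of both to zero. These operators map into $\mathcal S$, and they are self-adjoint and positive definite on $\mathcal S$.

Subtract $c$ from every $x_i$, $y_i$ and $\hat y_i$. Drop the time index and mark time $t+1$ by $+$. Then
$$X^+=X+V-\mathsf G\hat Y,\qquad V^+=(1-2\eta)V-\mathsf W\hat Y,$$
so $X,V\in\mathcal S$ at all times. Put $E=Y-\hat Y$, $F=\mathsf G\hat Y$ and $P=\hat Y-X$, so that $p_i=8h_iv_i-e_i$. Define
$$A=\sum_im_ih_i\|v_i\|^2,\qquad B=\sum_i\frac{m_i}{h_i}\|e_i\|^2,\qquad\Gamma=\langle\hat Y,F\rangle_m=\alpha\sum_{\{i,j\}\in\mathcal E}g_{ij}\|\hat y_i-\hat y_j\|^2.$$

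*Step 1: compression error.* Let $f_i'=8h_i(\mathsf W\hat Y)_i$. Since $h_iw_{ij}\le g_{ij}$, both $f_i$ and $f_i'$ have norm at most $\frac\alpha{m_i}\sum_jg_{ij}\|\hat y_i-\hat y_j\|$. Cauchy–Schwarz and (5) give
$$\sum_im_ih_i\|f_i\|^2\le2\alpha\Gamma,\qquad\sum_im_ih_i\|f_i'\|^2\le2\alpha\Gamma.\tag{6}$$
We have $y_i^+-y_i=(1-16\eta h_i)v_i-f_i-f_i'$ and $16\eta h_i\le1$. Hence
$$\sum_im_ih_i\|y_i^+-y_i\|^2\le2A+16\alpha\Gamma.$$

Let $\mathbb E_t$ denote expectation given all messages up to round $t$. For an unpinned agent, $\omega_i\le1-1/h_i$. By (1) and Young's inequality,
$$\mathbb E_t\|e_i^+\|^2\le\omega_i^2\|e_i+y_i^+-y_i\|^2\le(1-1/h_i)\|e_i\|^2+h_i\|y_i^+-y_i\|^2.$$
A pinned agent has $e_i=0$. Since $\eta\le1/(2h_i)$, summing gives
$$\mathbb E_t\|E^+\|_m^2\le(1-\eta)\|E\|_m^2-\tfrac12B+2A+16\alpha\Gamma.\tag{7}$$

*Step 2: energy.* Let $\mathsf L=\mathsf W+\eta\mathsf G$. On $\mathcal S$ its eigenvalues are at least $\lambda/1600\ge2\eta^2$. For $U\in\mathcal S$ let $\|U\|_*^2=\langle U,\mathsf L^{-1}U\rangle_m$, and define
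$$Z=V+\eta X,\qquad\Phi=\|X\|_m^2+\|Z\|_*^2 .$$
Then $Z^+=\tilde Z-\mathsf L\hat Y$, where $\tilde Z=(1-\eta)V+\eta X=(1-\eta)Z+\eta\,(\eta X)$. Convexity and $\|\eta X\|_*^2\le\frac12\|X\|_m^2$ give
$$\|\tilde Z\|_*^2\le(1-\eta)\|Z\|_*^2+\tfrac\eta2\|X\|_m^2.$$
Using $\hat Y=X+P$, we also have
$$\begin{aligned}
\|X^+\|_m^2&=\|X\|_m^2+2\langle X,V\rangle_m-2\Gamma+2\langle P,F\rangle_m+\|V-F\|_m^2,\\
\|Z^+\|_*^2&=\|\tilde Z\|_*^2-2\langle(1-\eta)V+\eta X,\,X+P\rangle_m+\langle\hat Y,\mathsf L\hat Y\rangle_m .
\end{aligned}$$
Add these identities and use $2\eta\langle X,V-P\rangle_m\le\frac\eta2\|X\|_m^2+2\eta\|V-P\|_m^2$. This yields
$$\begin{aligned}\Phi^+\le{}&(1-\eta)\Phi-2\Gamma+2\eta\|V-P\|_m^2-2(1-\eta)\langle V,P\rangle_m\\&+2\langle P,F\rangle_m+\|V-F\|_m^2+\langle\hat Y,\mathsf L\hat Y\rangle_m.\end{aligned}$$
We bound the last five terms using (6), $\eta h_i\le\alpha$, $h_i\ge1$ and $w_{ij}\le g_{ij}$:
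$$\begin{aligned}
2\eta\|V-P\|_m^2&\le256\alpha A+4\alpha B,\\
-2(1-\eta)\langle V,P\rangle_m&\le-16(1-\eta)A+2\sqrt{AB}\le-14A+B,\\
2\langle P,F\rangle_m&\le2\sqrt{(128A+2B)\,2\alpha\Gamma}\le\Gamma+256\alpha A+4\alpha B,\\
\|V-F\|_m^2&\le2A+4\alpha\Gamma,\\
\langle\hat Y,\mathsf L\hat Y\rangle_m&\le(\tfrac18+\eta)\Gamma\le\tfrac14\Gamma .
\end{aligned}$$
With $\alpha=1/200$ we obtain
$$\Phi^+\le(1-\eta)\Phi-9A+\tfrac32B-\tfrac12\Gamma.\tag{8}$$

*Step 3: contraction.* Adding three times (7) to (8) gives
$$\mathbb E_t\big[\Phi^++3\|E^+\|_m^2\big]\le(1-\eta)\big(\Phi+3\|E\|_m^2\big).$$
In the original coordinates, $\Phi(0)\le\frac32\|X(0)-\mathbf 1c^\top\|_m^2$ and $\mathbb E\|E(0)\|_m^2\le\|X(0)\|_m^2$. The claim follows. ∎

**Lemma 2.** *The parameters (3)–(4) satisfy (5), together with*
$$m_i\ge\theta^2,\qquad\sum_im_i\le2n\theta^2,\qquad\max_ih_i\le n\theta.$$
*In both modes, one may take $\lambda=1/(44n^2\theta^2)$ in Lemma 1.*

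*Proof.* By (4), $\sum_jg_{ij}\le b_i$, which is (5). We have $m_i\ge\theta^2$ because $h_i,b_i\ge\theta$. We have $h_i\le n\theta$ because $\tau_1\le n\tau_{\rm av}\le n\theta$.

Let $a_i=\min\{\tau_i/\theta,\sqrt\Delta\}$, so that $m_i\le\theta^2+\theta a_i\tau_i$. Suppose that $\sum_ia_i^2>n$, and put $\kappa=(n/\sum_ia_i^2)^{1/2}<1$. Then $\kappa a$ is feasible in (2), and
$$\sum_i\kappa a_i\tau_i\ge\kappa\theta\sum_ia_i^2=n\theta/\kappa>n\theta.$$
This contradicts $\theta\ge\mathcal M_\Delta(\tau)$. So $a$ itself is feasible, which gives $\sum_ia_i\tau_i\le n\theta$ and $\sum_im_i\le2n\theta^2$.

For $\lambda$ we adapt the shortest-path argument for Metropolis walks [17], [3]. Considering the two possible values of $b_i$ shows that $|\mathcal N_i|h_i/b_i\le|\mathcal N_i|+m_i/\theta^2$. Also $h_j/b_i\le h_j/\theta\le m_j/\theta^2$. Therefore
$$\frac{s_i}{b_i}\le|\mathcal N_i|+\frac{m_i}{\theta^2}+\sum_{j\in\mathcal N_i}\frac{m_j}{\theta^2}.$$
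Any agent is adjacent to at most three vertices of a shortest path. So the sum of $s_i/b_i$ along such a path is at most $3n+2n+6n=11n$, and the sum of $1/w_{ij}$ over its edges is at most $22n$. By Cauchy–Schwarz, for every agent $l$,
$$\|u_l-u_1\|^2\le22n\sum_{\{i,j\}\in\mathcal E}w_{ij}\|u_i-u_j\|^2.$$
In both modes, $\|U\|_m^2\le\sum_lm_l\|u_l-u_1\|^2$ on $\mathcal S$. The bound on $\sum_lm_l$ completes the proof. ∎

*Proof of Theorem 1.* Since $60\sqrt{44}<400$, Lemma 2 allows $\eta=1/(400n\theta)$ in Lemma 1. The initialization gives $c=\bar x$ and
$$\|X(0)-\bar X\|_m^2\le\|X(0)\|_m^2=\sum_i\frac{\bar m^2}{m_i}\|x_i^0\|^2\le4\theta^2\|X^0\|_F^2.\tag{9}$$
Apply Lemma 1 in the free mode and use $\|\cdot\|_F^2\le\theta^{-2}\|\cdot\|_m^2$. ∎

*Proof of Theorem 3.* The lower bound follows from Theorem 2, since $n\tau_{\rm av}\ge\tau_1$. For the upper bound, compute the parameters from $\tau'$ with $\theta=\mathcal M_\Delta(\tau')$, and run three phases.

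*Collect.* Pin agent 1 at $0$, initialize the others as in Algorithm 1, and run $t$ rounds. Meanwhile agent 1 privately applies lines 4 and 5, with $\hat y_1=0$, to a pair $(\tilde x_1,\tilde v_1)$ started at $(\bar mx_1^0/m_1,0)$. The weights are symmetric, so
$$m_1\tilde x_1(t)+\sum_{i\ge2}m_ix_i(t)=n\bar m\,\bar x.$$
Let $\zeta=m_1\tilde x_1(t)/(n\bar m)$. By Cauchy–Schwarz, Lemma 1 and (9),
$$n\,\mathbb E\|\zeta-\bar x\|^2\le\mathbb E\|X(t)\|_m^2/\bar m\le20(1-\eta)^t\|X^0\|_F^2.$$

*Announce.* Starting from $c=0$, agent 1 broadcasts $Q_1(\zeta-c)$, and everyone in $\mathcal N_1'$ adds the message to $c$. After $t'$ such rounds, $\mathbb E\|c-\zeta\|^2\le e^{-2t'/\tau_1}\mathbb E\|\zeta\|^2$.

*Spread.* Pin agent 1 at $c$, restart the others from zero, and run $t$ rounds. Lemma 1, applied conditionally on $c$, gives
$$\mathbb E\|X(t)-\mathbf 1c^\top\|_F^2\le6n(1-\eta)^t\,\mathbb E\|c\|^2.$$

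We have $n\|\bar x\|^2\le\|X^0\|_F^2$. The triangle inequality in mean square therefore gives any accuracy $\epsilon\le1/2$ with $t=O(n\theta\log(1/\epsilon))$ and $t'=O(\tau_1\log(1/\epsilon))$. All three phases are linear and $2$-local. ∎

## IV. Lower Bound Analysis

The idea behind Theorem 2(b) is as follows. Two slow agents cannot see whether they are joined by one path or by $N$ parallel paths. A linear protocol that works in every such case needs about $\sqrt N$ successful messages from them. Distributing the $n$ agents among these paths so as to maximize $\sum_i\tau_i\sqrt{N_i}$ leads to (2).

We need a direct-product lemma for polynomials, in the spirit of [15]. Its proof combines the standard degree estimate for the OR function [14] with Smolyak's telescoping construction [16]. Put
$$\phi(N)=\max\{1,\lfloor\sqrt N/64\rfloor\},\qquad\text{so that }\phi(N)\ge\sqrt N/128.$$

**Lemma 3.** *Let $\Omega$ be the set of matrices $z\in\{0,1\}^{k\times N}$ with no zero row. There are a probability measure $\mu$ and a signed measure $\psi$ on $\Omega$, with $\|\psi\|_1\le32^{-k}$, such that $\mu-\psi$ annihilates every multilinear monomial that involves all $k$ rows and has degree less than $k\phi(N)$.*

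*Proof.* Write $\phi=\phi(N)$. If $\phi=1$, there are no such monomials and we take $\psi=0$. So assume $2\le\phi\le\sqrt N/64$.

Let $f$ be a real polynomial of degree at most $D$, with $f(0)=0$ and $|f|\le1$ on $[N]$. We claim that $|f(1)|\le4D^2/N$. This is trivial if $D^2>N/2$. Otherwise let $\beta=\max_{[0,N]}|f|$. The Markov brothers' inequality gives $|f'|\le2D^2\beta/N\le\beta$ on $[0,N]$. Every point is within $1/2$ of an integer, so $\beta\le1+\beta/2$. Thus $\beta\le2$ and $|f'|\le4D^2/N$, which proves the claim.

By the Hahn–Banach theorem, for each $j\ge1$ there is a signed measure $\nu_j$ on $[N]$ such that
$$\|\nu_j\|_1\le4j^2\phi^2/N\le j^2/1024,$$
and $\nu_j(f)=f(1)$ whenever $f(0)=0$ and $\deg f\le j\phi$. Put $\nu_0=0$ and $\delta_j=\nu_j-\nu_{j-1}$, so that $\|\delta_j\|_1\le j^2/512$. Define
$$\psi_0=\sum_{\substack{j_1,\dots,j_k\ge1\\ j_1+\dots+j_k\le2k}}\delta_{j_1}\otimes\dots\otimes\delta_{j_k}.$$
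There are $\binom{2k}k\le4^k$ terms. In each, $\prod_ij_i^2\le4^k$ by the AM–GM inequality. Hence $\|\psi_0\|_1\le32^{-k}$.

Obtain $\psi$ by spreading the mass of each point of $[N]^k$ uniformly over the matrices with those row sums. Let $\mu$ be uniform on the matrices whose row sums all equal $1$.

Consider a monomial with row degrees $D_i\ge1$ and $\sum_iD_i<k\phi$. Its average over the matrices with row sums $u_1,\dots,u_k$ is $\prod_if_i(u_i)$, where $f_i(u)=\binom u{D_i}/\binom N{D_i}$. Let $J_i=\lceil D_i/\phi\rceil$. Then $\sum_iJ_i\le2k$, and $\delta_j(f_i)=0$ for $j>J_i$. So the value of $\psi$ on the monomial telescopes to
$$\prod_i\nu_{J_i}(f_i)=\prod_if_i(1),$$
which is also the value of $\mu$. ∎

*Proof of Theorem 2(a).* Take a path whose end segments $\mathcal A$ and $\mathcal B$ have $\lfloor n/3\rfloor\ge n/4$ agents each. Put the slowest agents in the middle and give them independent erasure operators. The input is zero outside $\mathcal A$. On $\mathcal A$ it is a fixed unit vector multiplied by one common random sign.

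The sign cannot affect $\mathcal B$ until the middle agents have had successes one after another, in path order. The time $S$ that this takes is a sum of independent geometric variables with means $1/p_i\ge\tau_i/2$. Thus $\mathbb ES\ge n\tau_{\rm av}/6$ and $\mathbb ES^2\le2(\mathbb ES)^2$. The Paley–Zygmund inequality gives $\Pr(S>\mathbb ES/4)\ge9/32$.

If $T\le n\tau_{\rm av}/24$, then for one of the two signs the mean squared error is at least
$$\tfrac9{32}\,|\mathcal B|\,(|\mathcal A|/n)^2\ge\tfrac9{512}\|X^0\|_F^2>\tfrac1{64}\|X^0\|_F^2.\qquad∎$$

*Proof of Theorem 2(b).* Let $U=n\mathcal M_\Delta(\tau')$ and $\rho=4(r+1)$.

*Step 1: switches.* A *switch* between two agents, called its *hubs*, consists of four disjoint paths of $r+1$ agents each, so it uses $\rho$ agents. Two of the paths hang from the left hub and two from the right hub. Their free ends are the *tips*.

- When the switch is *off*, an edge joins the two left tips and another joins the two right tips.
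- When it is *on*, these two edges are replaced by a fixed matching between the left and right tips.

Flipping a switch changes no degree. It also does not change the radius-$r$ ball of any agent outside the switch, including its hubs. A *bundle* is a set of switches between the same two hubs.

*Step 2: the graphs.* Since $\Delta>1$, there is $\vartheta>0$ such that the numbers $a_i=\min\{\tau_i'/\vartheta,\sqrt\Delta\}$ satisfy $\sum_ia_i^2=n$. Each $a_i$ maximizes $a\tau_i'-\vartheta a^2/2$ on $[0,\sqrt\Delta]$. So these numbers attain the maximum in (2) for $\tau'$, and $U=\sum_ia_i\tau_i'$.

For $s\ge1$, let $I_s=\{i:2^{-s}\tau_2<\tau_i'\le2^{1-s}\tau_2\}$. Call this class *large* if $|I_s|\ge272\rho s$. The other classes contribute to $U$ at most
$$\sum_{s\ge1}272\rho s\,2^{1-s}a_2\tau_2=1088\rho\,a_2\tau_2.$$
We build one or more *blocks*, according to two cases.

*Case A: $U\le2176\rho\,a_2\tau_2$.* Use a single block, indexed by $s=1$. Its hubs are agents 1 and 2. They are joined by $k_1=1$ bundle of $N_1=\lceil a_2^2/(8\rho)\rceil$ switches. The block uses at most $2+\rho+n/8\le n/4$ agents, and
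$$\tau_2\,\phi(N_1)\ge c_rU.\tag{10}$$

*Case B: $U>2176\rho\,a_2\tau_2$.* Now the large classes contribute at least $U/2$. For each large class, let $i(s)=\max I_s$ and put
$$\sigma_s=\tau'_{i(s)},\qquad k_s=\lfloor|I_s|/(8\rho)\rfloor\ge34s,\qquad N_s=\lceil a_{i(s)}^2/8\rceil.$$
Block $s$ is a chain of hubs taken from $I_s$ and numbered $0,\dots,3k_s$. Each of its middle $k_s$ links is a bundle of $N_s$ switches, and its other links are plain edges. Join successive blocks end to end by plain edges. The number of agents used is
$$\sum_s(3k_s+1+\rho k_sN_s)\le\sum_s|I_s|\Big(\frac{4+\rho}{8\rho}+\frac{a_{i(s)}^2}{64}\Big)\le\frac n6+\frac n{64}\le\frac n4.$$
Within a class, $a_i$ and $\tau_i'$ each vary by a factor of at most $2$. Also $|I_s|\le16\rho k_s$. Hence
$$\sum_sk_s\sigma_s\,\phi(N_s)\ge c_rU.\tag{11}$$

In both cases, fill the switches with any agents that are not hubs. Arrange the remaining agents in two paths $\mathcal A$ and $\mathcal B$ of at least $n/3$ agents each. Attach an end of $\mathcal A$ to the first hub and an end of $\mathcal B$ to the last hub. All degrees are at most $\max_s4N_s$, which is at most $\Delta$ because $4\lceil a^2/8\rceil\le\max\{4,a^2\}$.

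Let $z$ list the states of all switches, with $1$ meaning on. The resulting graph $\mathcal G_z$ is connected exactly when every bundle has a switch that is on.

Give the hubs independent erasure operators, with the same coins for every $z$. All other agents use the identity operator, which satisfies (1) and always succeeds. The input is the first standard basis vector on $\mathcal A$ and zero elsewhere.

*Step 3: the output is a polynomial.* Fix a $T$-round linear $r$-local protocol. If a ball occurs only in disconnected graphs, define its coefficients arbitrarily. For fixed coins, let $P(z)$ be the first coordinate of the average output over $\mathcal B$.

A *route* is a sequence of steps $(i_1,t_1),\dots,(i_L,t_L)$, followed by a final agent in $\mathcal B$, such that:

- $i_1\in\mathcal A$ and $0\le t_1<\dots<t_L<T$;
- agent $i_l$ has a success in round $t_l$;
- consecutive agents are equal, or adjacent in some $\mathcal G_z$.

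Unrolling the linear recursions writes $P(z)$ as a sum over routes. The term of a route is a product of protocol coefficients, times the indicator that its edges are present in $\mathcal G_z$. By Step 1, this term depends only on the switches that the route visits. So each monomial in the multilinear expansion of $P$ involves only switches visited by a single route.

If all switches of some bundle are off, no route has all its edges present, and $P(z)=0$. So each monomial of $P$ involves every bundle.

Call a hub a *core hub* if it is attached to a bundle. For a route, let $\beta_s$ be the number of its steps at core hubs of block $s$. A switch can be entered only from one of its hubs, so the route visits at most $\beta_s$ switches of block $s$. Define the event
$$\mathcal H=\{\text{every route has }\beta_s<k_s\phi(N_s)\text{ for at least one block }s\}.$$
It depends on the coins but not on $z$.

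*Step 4: the protocol fails if $\Pr(\mathcal H)\ge1/2$.* Apply Lemma 3 to each block, with its bundles as rows, and let $\Psi=\bigotimes_s(\mu_s-\psi_s)$. This signed measure is supported on connected graphs and does not depend on the coins. On $\mathcal H$, every monomial of $P$ is annihilated by at least one factor, so $\Psi(P)=0$.

Since $k_s\ge s$,
$$\Big\|\Psi-\bigotimes_s\mu_s\Big\|_1\le\prod_s(1+32^{-k_s})-1\le e^{1/31}-1<\tfrac1{30}.$$
Thus $\Psi(1)\ge29/30$ and $\|\Psi\|_1\le31/30$. The first coordinate of $\bar x$ is $\gamma=|\mathcal A|/n$, and
$$\tfrac12\cdot\tfrac{29}{30}\,\gamma\le\mathbb E|\Psi(P-\gamma)|\le\tfrac{31}{30}\max_{z:\ \mathcal G_z\text{ connected}}\mathbb E|P(z)-\gamma|.$$
So some connected $\mathcal G_z$ has $\mathbb E(P(z)-\gamma)^2\ge\gamma^2/5$. On this graph the mean squared error is at least
$$\frac{|\mathcal B|\gamma^2}5=\frac{|\mathcal A||\mathcal B|}{5n^2}\|X^0\|_F^2\ge\frac1{45}\|X^0\|_F^2,$$
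which rules out accuracy $1/8$.

*Step 5: $\Pr(\mathcal H)\ge1/2$ whenever $T\le c_rU$.* In Case A, $\beta_1$ is at most the total number of successes of the two hubs. This number has mean at most $4T/\tau_2$. By Markov's inequality, $\Pr(\mathcal H)\ge1/2$ for $T\le\tau_2\phi(N_1)/8$, and (10) finishes this case.

In Case B, we must show that the times spent in different blocks add up. Put
$$\ell_s=\lfloor k_s\sigma_s/34\rfloor\ge k_s\sigma_s/68,\qquad\Sigma=\sum_s\ell_s\,\phi(N_s).$$
By (11), $\Sigma\ge c_rU$. Assume that $T\le\Sigma/2$.

For each block $s$, cover the rounds $0,\dots,T-1$ by $\lceil T/\ell_s\rceil$ consecutive *windows* of $\ell_s$ rounds, drawing extra coins after round $T-1$ if necessary. Within a window $J$, consider sequences of successes by hubs of block $s$, at strictly increasing times, in which consecutive hub numbers differ by at most one. Let $Z_J$ be the greatest length of such a sequence.

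The steps that a route takes at these hubs during $J$ form such a sequence. Indeed, a switch touches only two consecutive hubs, and a route that leaves the block can return only through the same end hub.

Each of these hubs succeeds with probability at most $2/\sigma_s$. For $l\ge k_s$, a union bound gives
$$\Pr(Z_J\ge l)\le(3k_s+1)3^{l-1}\binom{\ell_s}l\Big(\frac2{\sigma_s}\Big)^l\le2k_s\Big(\frac{3ek_s}{17l}\Big)^l\le2k_s2^{-l}.$$
Let $R_s=\sum_JZ_J\mathbf 1\{Z_J>k_s\}$, summed over the windows of block $s$. We use $\sum_{l>k}l2^{-l}=(k+2)2^{-k}$, $\ell_s\le\Sigma$ and $k_s\ge34s$ to obtain
$$\mathbb E\sum_s\frac{\ell_sR_s}{k_s}\le\sum_s(T+\ell_s)\,2(k_s+2)2^{-k_s}\le\frac\Sigma8.$$
So with probability at least $1/2$,
$$\sum_s\ell_sR_s/k_s\le\Sigma/4.\tag{12}$$

Now fix a route. Call a window $J$ of block $s$ *occupied* if $Z_J\le k_s$ and the route steps at a core hub of block $s$ during $J$. The core hubs are numbered $k_s,\dots,2k_s$. So during an occupied window the route cannot step at either end hub of the block, as that would give $Z_J\ge k_s+1$.

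Occupied windows of different blocks are disjoint. To see this, take core steps at times $t<t'$ in occupied windows $J$ and $J'$ of two different blocks. In between, the route steps at an end hub of the first block at some time $u$, and then at an end hub of the second block at some time $u'>u$. Since $u\notin J$ and $u'\notin J'$, we have $\max J<u<u'<\min J'$.

Similarly, an occupied window ends before round $T$, because the route must still pass an end hub to reach $\mathcal B$. If block $s$ has $O_s$ occupied windows, it follows that $\sum_s\ell_sO_s\le T$.

Finally, $\beta_s\le k_sO_s+R_s$. On the event (12), every route therefore satisfies
$$\sum_s\frac{\ell_s\beta_s}{k_s}\le T+\frac\Sigma4<\Sigma=\sum_s\ell_s\,\phi(N_s).$$
So $\beta_s<k_s\phi(N_s)$ for some $s$, and $\mathcal H$ holds. Step 4 completes the proof. ∎

## V. Conclusions

Linear-time consensus survives arbitrary and unequal compression, and its cost is a mean of the agents' slownesses. For linear protocols with local coefficients we determined this mean up to a constant factor. It is the arithmetic mean on graphs of bounded degree. On general graphs it is the root mean square, with the single slowest agent contributing only additively.

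The lower bounds concern constant accuracy and the worst operators satisfying (1), so a particular operator such as $\mathrm{top}_k$ may allow faster protocols. Theorem 2(b) does not cover protocols that learn the topology, for instance by building a spanning tree. We have not optimized the constants or tested LCG numerically. Extending the law to decentralized optimization and to slownesses that change over time remains open.
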